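\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\m}{\mathbf}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\av}{\mathrm{av}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vc}{vec}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Stability of the Multivariate Spatiotemporal ARCH Model when Units Change Places}
\author{Claude}
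\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multivariate spatiotemporal ARCH model of Otto (2022) is stable if its transition matrix has spectral radius below one. We ask what happens if the observed units exchange places between periods, so that the network keeps its shape and this condition holds in every period. With two or more variables, the process can explode. We determine the worst-case growth rate on large homogeneous networks. On lattices and on networks of equal-sized groups, it converges to the best rate that a quadratic Lyapunov function of the variables can certify. A linear matrix inequality, whose size does not depend on the number of units, is therefore necessary and sufficient for uniform exponential stability. In particular, moving units on one fixed lattice is as harmful as switching among all symmetric weight matrices with the same spectral range. It is enough that the units in one bounded window move, whatever the network looks like elsewhere. The proof combines Gaussian random eigenvectors with multivariate majorisation.
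\end{abstract}

\noindent{\it Keywords:} Conditional heteroscedasticity, time-varying weight matrix, joint spectral radius, linear matrix inequality, majorisation

\section{Introduction}

A spatiotemporal model has two channels of dependence. The temporal lag belongs to the observed unit, whereas the spatial lag belongs to the place that the unit occupies in a network. For postcode areas, there is no need to distinguish the two. Firms, households and financial assets, however, acquire new neighbours and take their history with them. Such units are now analysed with spatial volatility models, too \citep[e.g.,][]{Mattera24}.

We study this situation for the vec-spARCH model of \cite{Otto22}, in which $p$ variables interact through a spatial coefficient matrix $\bPsi$ and a temporal coefficient matrix $\bPi$. The stability condition in Proposition 1 of that paper is unaffected by a relabelling of the units. Which parameters remain stable if the units may change places in every period? For $p=1$ and symmetric weights, nothing is lost. The question arises because the model has two coefficient matrices that need not commute, and because its logarithmic form permits cross-variable effects of both signs.

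We answer it for large homogeneous networks. For a lattice with spectrum $\Lambda$, the model is exponentially stable under all movements, uniformly in the size of the lattice, if and only if there is a positive definite $p\times p$ matrix $\m G$ with
\begin{equation}\label{eq:lmi}
\bPi'\m G\bPi\prec(\m I-\lambda\bPsi)'\m G(\m I-\lambda\bPsi)\qquad\text{for all }\lambda\in\Lambda .
\end{equation}
For units at rest, $\m G$ may depend on $\lambda$. Thus, the exact effect of mobility is that one matrix must serve the whole spectrum. We also obtain the worst-case growth rate, and we show that a bounded number of moving units comes arbitrarily close to it.

In spatial econometrics, time-varying weights were treated by \cite{Lee12} under sufficient stability conditions for one response, and by \cite{Kuersteiner20} in short panels. \cite{Yang19} consider dynamic systems with several responses. In control theory, inequalities like \eqref{eq:lmi} are familiar sufficient conditions for switching networks \citep[e.g.,][]{Mouyebe25}. For distributed optimisation, \cite{Sundararajan20} and \cite{Colla23} compute worst cases numerically over classes of matrices that are defined by spectral bounds. The new part of our result is the necessity of \eqref{eq:lmi}. For a general switching system, quadratic Lyapunov functions are conservative \citep{Ando98,Blondel05}, and they can fail to exist even for averaging over undirected graphs \citep{Olshevsky08}.

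The closest exactness results come from operator theory. \cite{Megretski93} and \cite{Shamma94} showed that scaled small-gain conditions are necessary for robustness against time-varying operators. \citet[Corollary 2.12]{Shalit25} identified the infimum of an operator-space norm over a similarity orbit with a spectral radius in a universal $C^*$-algebra. In these results, the perturbations fill a whole ball of operators. In our problem, there is one given sparse, non-negative matrix, and only its labels can be permuted. We use a separation argument of the kind that is standard in that literature, which yields growing second moments. To realise this growth by permutations, we use Gaussian random eigenvectors \citep[cf.][]{Csoka15}, for which an ordering of second moments becomes an ordering of distributions. The main step shows that this ordering survives, with an arbitrarily small loss, on a finite network.

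Section \ref{sec:model} describes the model and states the results. Section \ref{sec:examples} gives examples, including one which shows that homogeneity cannot be dropped. Section \ref{sec:berlin} checks the condition for the Berlin real-estate estimates, and Section \ref{sec:conclusion} summarises. All proofs are in the Appendix.

\section{Multivariate Spatiotemporal ARCH Model with Moving Units}\label{sec:model}

\subsection{Model specification}

Let $\m Y_t$ be the $n\times p$ matrix of observations at time $t$, with one row for each unit. With entrywise products, roots and logarithms in the first equation, the model is
\[
\m Y_t=\m H_t^{1/2}\circ\bXi_t,\qquad
\ln\m H_t=\m A+\m W_t\ln\m Y_t^{(2)}\bPsi+\ln\m Y_{t-1}^{(2)}\bPi ,
\]
where $\ln\m Y_t^{(2)}$ contains the log-squared observations. The model of \cite{Otto22} has $\m W_t=\m W$. Put $\m X_t=\ln\m Y_t^{(2)}$, $\m U_t=\ln\bXi_t^{(2)}-E\ln\bXi_t^{(2)}$ and $\tilde{\m A}=\m A+E\ln\bXi_t^{(2)}$. Then
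\begin{equation}\label{eq:model}
\vc(\m X_t)=\m M(\m W_t)\vc(\m X_{t-1})+\m S(\m W_t)^{-1}\vc(\tilde{\m A}+\m U_t),
\end{equation}
with $\m S(\m W)=\m I-\bPsi'\otimes\m W$ and $\m M(\m W)=\m S(\m W)^{-1}(\bPi'\otimes\m I)$. We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The known stability condition for constant weights is $\rho(\m M(\m W))<1$.

Now let $\m W$ describe a fixed network of $n$ places, and let the permutation matrix $\m Q_t$ assign the units to the places at time $t$, with $\m Q_0=\m I$. This gives $\m W_t=\m Q_t'\m W\m Q_t$. The move in period $t$ is $\m R_t=\m Q_t\m Q_{t-1}'$. With $\m M=\m M(\m W)$ and the notation $\bar{\m R}=\m I_p\otimes\m R$,
\begin{equation}\label{eq:product}
\m M(\m W_t)\cdots\m M(\m W_1)=\bar{\m Q}_t'\,(\m M\bar{\m R}_t)\cdots(\m M\bar{\m R}_1).
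\end{equation}
For a set $\cB$ of places, we define the worst-case growth rate
\[
\varrho_{\cB}(\m W)=\lim_{t\to\infty}\ \max_{\m R_1,\ldots,\m R_t}\|\m M(\m W_t)\cdots\m M(\m W_1)\|^{1/t},
\]
where the moves leave all places outside $\cB$ fixed. By \eqref{eq:product}, this is the joint spectral radius \citep{Rota60} of the matrices $\m M\bar{\m R}$, so the limit exists. We write $\varrho(\m W)$ if all units may move. In that case, $n!$ matrices of order $np$ are involved.

\subsection{Assumptions and parameter space}

The first two assumptions are in force throughout.

\begin{assumption}\label{ass:errors}
The entries of $\bXi_t$ are i.i.d.\ across units, variables and time, have a density, and are independent of $(\m W_t)$. The entries of $\m U_t$ have finite variance $\sigma_u^2$. The entries of $\m A$ are bounded uniformly in $n$.
\end{assumption}

\begin{assumption}\label{ass:weights}
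All weight matrices are non-negative with unit row sums, and $\rho(\bPsi)<1$.
\end{assumption}

Assumption \ref{ass:weights} makes $\m S(\m W)$ invertible. A spatial pattern with eigenvalue $\lambda$ is propagated by the $p\times p$ matrix
\[
\m F(\lambda)=\bPi(\m I-\lambda\bPsi)^{-1},
\]
and $\rho(\m M(\m W))$ is the maximum of $\rho(\m F(\lambda))$ over the eigenvalues of $\m W$. For a non-empty compact set $\Lambda\subset[-1,1]$, define the quadratic growth rate
\[
q(\Lambda)=\inf\bigl\{r>0:\ \text{some }\m G\succ0\text{ satisfies }\m F(\lambda)'\m G\m F(\lambda)\preceq r^2\m G\text{ for all }\lambda\in\Lambda\bigr\}.
\]
Thus, $q(\Lambda)<1$ is equivalent to \eqref{eq:lmi}. The constant pattern is not affected by moves and has to be treated separately. We therefore put
\[
q^*(\Lambda)=\max\{q(\Lambda),\rho(\m F(1))\},
\]
which equals $q(\Lambda)$ if $1\in\Lambda$. The \emph{non-trivial eigenvalues} of a symmetric weight matrix are those of its restriction to the orthogonal complement of the constant vector $\m 1$. The following sufficient condition is the usual Lyapunov argument.

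\begin{proposition}\label{prop:sufficient}
Let all $\m W_t$, $t\in\mathbb Z$, be symmetric with non-trivial eigenvalues in $\Lambda$. For each $r>q^*(\Lambda)$, there is a constant $c$, independent of $n$ and of the weights, such that
\[
\|\m M(\m W_t)\cdots\m M(\m W_1)\|\le c\,r^t\qquad(t\ge1).
\]
If $q^*(\Lambda)<1$, then \eqref{eq:model} has exactly one solution on $\mathbb Z$ that is bounded in probability. For this solution, $n^{-1}E\|\m X_t\|_F^2$ is bounded in $n$ and $t$, and $(\m Y_t)$ is strictly stationary and ergodic whenever $(\m W_t,\bXi_t)$ is.
\end{proposition}

For an interval, the condition can be checked by a single semidefinite programme.

\begin{proposition}\label{prop:sdp}
Let $-1\le a<b\le1$. Then $q([a,b])<1$ if and only if there are $p\times p$ matrices $\m G\succ0$, $\m N\succeq0$ and $\m L=-\m L'$ with
\begin{equation}\label{eq:sdp}
\begin{pmatrix}
\m G-\bPi'\m G\bPi+ab\,\m N&-\m G\bPsi-\frac{a+b}{2}\m N+\m L\\[2pt]
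-\bPsi'\m G-\frac{a+b}{2}\m N-\m L&\bPsi'\m G\bPsi+\m N
\end{pmatrix}\succ0 .
\end{equation}
\end{proposition}

For the converse of Proposition \ref{prop:sufficient}, we consider growing networks in which almost all places look alike.

\begin{assumption}\label{ass:homogeneous}
The $n\times n$ weight matrices $\m W^{(n)}$, given for infinitely many $n$, are symmetric. There is a probability measure $\mu$ on $[-1,1]$ such that
\[
\frac1n\sum_{i=1}^n\Bigl|\bigl[(\m W^{(n)})^k\bigr]_{ii}-\int\lambda^k\,d\mu(\lambda)\Bigr|\to0\qquad\text{for each }k\ge1 .
\]
The support $\Lambda$ of $\mu$ is infinite, or it contains all eigenvalues of all $\m W^{(n)}$.
\end{assumption}

Three common designs satisfy this assumption.

\emph{Lattices.} Let $\kappa$ be a symmetric probability function on $\{-\ell,\ldots,\ell\}^\nu$ with $\kappa(0)=0$, extended by zero, and let $w_{ij}=\kappa(i-j)$ on the torus $\mathbb Z_m^\nu$, $m>2\ell$. Then $\mu$ is the distribution of $\hat\kappa(\omega)=\sum_j\kappa(j)\cos(j'\omega)$ for uniform $\omega\in[0,2\pi]^\nu$. Its support is the range of $\hat\kappa$. This is a non-degenerate interval, which contains $1$ and all eigenvalues. It is $[-1,1]$ for Rook's contiguity and $[-1/2,1]$ for Queen's contiguity.

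\emph{Groups.} If the units form groups of size $g\ge2$ and give equal weight to the other members of their group, then $\Lambda=\{1,-1/(g-1)\}$. Moving means regrouping.

\emph{Random regular graphs.} For fixed degree $d\ge3$, the assumption holds in probability with $\Lambda=[-2\sqrt{d-1}/d,\,2\sqrt{d-1}/d]$ \citep{McKay81}. The largest distance of a non-trivial eigenvalue from $\Lambda$ tends to zero in probability \citep{Friedman08}.

\subsection{Exact growth rate}

Our main result states that the bound of Proposition \ref{prop:sufficient} is asymptotically attained without changing the shape of the network.

\begin{theorem}\label{th:main}
Under Assumption \ref{ass:homogeneous}, $\liminf_n\varrho(\m W^{(n)})\ge q^*(\Lambda)$. If the largest distance of a non-trivial eigenvalue of $\m W^{(n)}$ from $\Lambda$ tends to zero, then
\[
\lim_{n\to\infty}\varrho(\m W^{(n)})=q^*(\Lambda).
\]
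\end{theorem}

For lattices and groups, it follows that $\sup_n\varrho(\m W^{(n)})=q(\Lambda)$. Hence \eqref{eq:lmi} is necessary and sufficient for exponential stability at a rate independent of $n$. For random regular graphs, the limit holds in probability. Moreover, the supremum of the growth rates over all sequences of symmetric weight matrices, of all sizes, is $q([-1,1])$. This value is already approached on a ring.

On lattices, the instability is local. Let $\cB=\{1,\ldots,m\}^\nu$ and $\cB_u=\{u+1,\ldots,m-u\}^\nu$. We say that a weight matrix $\m W$ \emph{contains a patch of side $m$} if some of its places can be identified with $\cB$ so that, for each $j\in\cB_\ell$,
\[
w_{ij}=\kappa(i-j)\quad\text{for }i\in\cB,\qquad w_{ij}=0\quad\text{for }i\notin\cB .
\]
The remaining weights are arbitrary and need not be symmetric. All sufficiently large grids with row-standardised Rook's or Queen's contiguity contain such a patch.

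\begin{theorem}\label{th:local}
Let $\Lambda$ be the range of $\hat\kappa$, and let $0<r<q(\Lambda)$. There is a side length $m=m(\bPsi,\bPi,\kappa,r)$ such that $\varrho_{\cB}(\m W)\ge r$ for every weight matrix $\m W$ that contains a patch $\cB$ of side $m$.

Conversely, if $\m W$ is the row-standardised contiguity matrix of an undirected graph and all places in $\cB$ have the same number of neighbours, then $\varrho_{\cB}(\m W)\le q([-1,1])$.
\end{theorem}

Thus, $q([-1,1])$ is also the exact limiting rate on a Rook's grid with a border, if the units in a large interior window move. The last result describes what happens to the process when the condition fails.

\begin{corollary}\label{cor:explosion}
Let $1<r<q(\Lambda)$. Suppose that $\m W=\m W^{(n)}$ with $n$ sufficiently large under Assumption \ref{ass:homogeneous}, or that $\m W$ contains a sufficiently large patch as in Theorem \ref{th:local}. Then the following holds for every fixed initial value $\m X_0$.
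\begin{enumerate}
\item[(a)] There is a periodic sequence of moves for which $\liminf_t\|\m X_t\|_F^{1/t}\ge r$ almost surely.
\item[(b)] There is an i.i.d.\ sequence of moves for which $E\|\m X_t\|_F^2\ge\sigma_u^2\|\bPi\|^{-2}r^{2t}$ for all $t\ge1$.
\end{enumerate}
In the case of a patch, only the units in the patch move.
\end{corollary}

In neither case do the moves react to the data. In (b), they are not even coordinated over time.

\section{Illustrative Examples}\label{sec:examples}

Moving is harmless if $\bPsi$ and $\bPi$ are non-negative. In that case, the entries of $\m F(\lambda)$ are dominated in absolute value by those of $\m F(1)$. A diagonal similarity brings the spectral norm of a non-negative matrix arbitrarily close to its spectral radius, so $q([-1,1])=\rho(\m F(1))$. This covers the three simulation designs of \cite{Otto22}. The following models have coefficients of both signs. In (A)--(C), we take Rook's contiguity.

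\medskip\noindent\emph{(A) A bivariate model.} For $|\psi|<1$, let
\[
\bPsi=\begin{pmatrix}0&\psi\\\psi&0\end{pmatrix},\qquad
\bPi=\begin{pmatrix}\pi&0\\0&-\pi\end{pmatrix}.
\]
The matrix $\m F(\lambda)$ has trace zero and determinant $-\pi^2/(1-\lambda^2\psi^2)$. For units at rest, the stability region is therefore the disc $\psi^2+\pi^2<1$. The choice $\m G=\m I$ gives $q\le|\pi|/(1-|\psi|)$. Equality holds because $\m F(1)\m F(-1)=\pi^2(\m I+\bPsi)^{-2}$. For moving units, the disc shrinks to the square $|\psi|+|\pi|<1$. At $\psi=\pi=0.6$, the growth rate rises from $0.75$ to $1.5$.

\medskip\noindent\emph{(B) A model with finite memory.} Let
\[
\bPsi=\begin{pmatrix}0&1&0\\0&0&1\\0&0&0\end{pmatrix},\qquad
\bPi=\pi\begin{pmatrix}0&0&0\\1&0&0\\0&-1&0\end{pmatrix}.
\]
Here $\det(\m I-\lambda\bPsi-z\bPi)=1$ for all complex $\lambda$ and $z$. Hence $\m M(\m W)$ is nilpotent for every network, and the effect of a shock on units at rest ends after finitely many periods. However, $\m F(0)\m F(1)$ has the eigenvalue $-\pi^2$, so $q\ge|\pi|$. Thus, no margin in the condition for constant weights protects against moves.

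\medskip
For the next two models, note that every $2\times2$ matrix polynomial $\m C(\lambda)=\sum_{j=0}^k\m C_j\lambda^j$ can be realised with $p=2(k+1)$. Let $\bPsi$ have identity blocks on the first subdiagonal, let $\bPi$ have the first block row $(\m C_0,\ldots,\m C_k)$, and let all other blocks be zero. Then $\m F(\lambda)$ has the upper left block $\m C(\lambda)$ and vanishes below its first block row. So the first two variables evolve autonomously and determine the growth rate. We use the pair of \cite{Ando98},
\[
\m B_+=\begin{pmatrix}1&0\\1&0\end{pmatrix},\qquad
\m B_-=\begin{pmatrix}0&1\\0&-1\end{pmatrix}.
\]
Suppose that $\m B_\pm'\m G\m B_\pm\preceq r^2\m G$. Adding the $(1,1)$ entry of the first inequality to the $(2,2)$ entry of the second gives $2\tr\m G\le r^2\tr\m G$. Therefore, $q(\Lambda)\ge\sqrt2$ whenever $\m C$ takes both values on $\Lambda$.

\medskip\noindent\emph{(C) Moving units versus changing eigenvalues.} Let $\m C(\lambda)=\frac{1+\lambda}{2}\m B_++\frac{1-\lambda}{2}\m B_-$. Its absolute row sums are one on $[-1,1]$, so all products $\m C(\lambda_1)\cdots\m C(\lambda_t)$ are bounded. Every sequence of commuting symmetric weight matrices thus has growth rate at most one. This includes all time-varying kernels $\kappa_t$ on a torus. With moving units, the limiting rate is at least $\sqrt2$. In particular, the limit in Theorem \ref{th:main} can exceed the joint spectral radius of $\{\m F(\lambda):\lambda\in\Lambda\}$.

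\medskip\noindent\emph{(D) An inhomogeneous network.} Let half of the places form pairs and the other half triples. The eigenvalues are $1$, $-1$ and $-1/2$, each with a multiplicity proportional to $n$. Choose a quadratic $\m C$ with $\m C(1)=\m 0$, $\m C(-1)=\m B_+$ and $\m C(-1/2)=\m B_-$. Then $q\ge\sqrt2$ on the spectrum. One noise-free step multiplies the rows in the pairs by $\m B_+$ and those in the triples by $\m B_-$, and subtracts the group means. Afterwards, each row has at most one non-zero entry. Both matrices preserve the length of such rows, so the Frobenius norm of the first two columns never increases again. Hence $\varrho(\m W)\le1$ for all $n$. Convergence of the eigenvalue distribution is therefore not a substitute for Assumption \ref{ass:homogeneous}.

\section{Real-World Example: The Berlin Estimates}\label{sec:berlin}

For three property types in Berlin, \citet[Table 3]{Otto22} reports
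\[
\hat\bPsi=\begin{pmatrix}0.111&0.016&-0.057\\0.014&0.144&0.000\\-0.085&0.008&0.113\end{pmatrix},\qquad
\hat\bPi=\begin{pmatrix}0.583&0.129&-0.014\\0.080&0.553&0.027\\-0.028&0.078&0.606\end{pmatrix}.
\]
Both matrices have negative entries. The spectral norm is at most the geometric mean of the largest absolute row sum and the largest absolute column sum. This gives $\|\hat\bPsi\|\le0.21$ and $\|\hat\bPi\|\le0.75$. With $\m G=\m I$, we obtain
\[
q([-1,1])\le\frac{0.75}{1-0.21}<0.95 .
\]
At these point estimates, the model is thus stable under every sequence of symmetric weight matrices, for instance if the links between the areas were updated each month. The calculation takes no account of estimation error.

\section{Summary and Conclusion}\label{sec:conclusion}

We have determined how fast a vec-spARCH process can grow when its units change places on a large homogeneous network. The answer depends on the network only through its limiting spectrum, and it can be computed by semidefinite programming in a dimension that is independent of $n$. For applications with time-varying symmetric weights, \eqref{eq:lmi} with $\Lambda=[-1,1]$ describes the largest parameter space on which exponential stability, uniformly in $n$, can be guaranteed. Restricting attention to sparse networks, to networks of constant shape, or to a vanishing share of moving units does not enlarge this space.

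Several questions remain. We have not determined how fast the window in Theorem \ref{th:local} must grow as $r$ approaches $q(\Lambda)$, so the condition may be conservative for a given small network. For i.i.d.\ moves, we have shown that moments explode, but we have not determined the largest almost sure growth rate. Finally, example (D) shows that irregular networks require a formula that uses more than the spectrum.

\section*{Appendix}
\appendix
\section{Proofs}

We use the following published results.
\begin{enumerate}
\item[(R1)] Every doubly stochastic matrix is a convex combination of permutation matrices \citep{Birkhoff46}.
\item[(R2)] Let $\m X,\m Z$ be real $n\times p$ matrices with rows $x_i,z_i$. Then $\m X=\m D\m Z$ for some doubly stochastic $\m D$ if and only if $\sum_if(x_i)\le\sum_if(z_i)$ for every convex $f:\mathbb R^p\to\mathbb R$ \citep{Sherman51,Blackwell53}.
\item[(R3)] The joint spectral radius of a finite set of matrices is the supremum of $\rho(\m C_k\cdots\m C_1)^{1/k}$ over all finite products of its elements \citep{Berger92}.
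\item[(R4)] A real symmetric matrix polynomial of degree at most two that is positive semidefinite on $[a,b]$ equals $(\m I,\lambda\m I)\m C(\m I,\lambda\m I)'+(\lambda-a)(b-\lambda)\m N$ for some $\m C,\m N\succeq0$ \citep{Dette02}.
\end{enumerate}

Elements of $\mathbb R^p$ are row vectors. In matrix form, $\m M(\m W)$ maps $\m X$ to the unique solution $\m Z=\cM\m X$ of $\m Z=\m W\m Z\bPsi+\m X\bPi$. If $\m W$ is symmetric with eigenprojections $\m J_\lambda$ and eigenvalues in $[-1,1]$, then
\begin{equation}\label{eq:spectral}
\cM\m X=\sum_{j\ge0}\m W^j\m X\bPi\bPsi^j=\sum_\lambda\m J_\lambda\m X\m F(\lambda).
\end{equation}
With $\m P=\m G^{-1}$, the inequalities $\m F'\m G\m F\preceq r^2\m G$ and $\m F\m P\m F'\preceq r^2\m P$ are equivalent, because both state that $\|\m G^{1/2}\m F\m G^{-1/2}\|\le r$.

\begin{proof}[Proof of Proposition \ref{prop:sufficient}]
Choose $\m P\succ0$ with $\m F(\lambda)\m P\m F(\lambda)'\preceq r^2\m P$ on $\Lambda$. If $\m J_\lambda\m X=\m 0$ for all $\lambda\notin\Lambda$, then \eqref{eq:spectral} gives, for $\m Z=\cM\m X$,
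\begin{equation}\label{eq:lyapunov}
\tr(\m Z\m P\m Z')=\sum_\lambda\tr\bigl(\m J_\lambda\m X\m F(\lambda)\m P\m F(\lambda)'\m X'\m J_\lambda\bigr)\le r^2\tr(\m X\m P\m X').
\end{equation}
The matrices with zero column sums form a subspace that is invariant for every $\m W_t$, and \eqref{eq:lyapunov} applies to it. Its orthogonal complement consists of the matrices $\m 1x$, which are mapped to $\m 1x\m F(1)$. Since $\|\m F(1)^t\|=O(r^t)$, the bound on the products follows.

If $q^*(\Lambda)<1$, take $r<1$. As $\|\m S(\m W_t)^{-1}\|\le\sum_j\|\bPsi^j\|$, the $j$-th term of
\[
\vc(\m X_t)=\sum_{j\ge0}\m M(\m W_t)\cdots\m M(\m W_{t-j+1})\m S(\m W_{t-j})^{-1}\vc(\tilde{\m A}+\m U_{t-j})
\]
has $L^2$-norm $O(r^j\sqrt n)$. The series therefore converges almost surely and in $L^2$, solves \eqref{eq:model}, and satisfies the moment bound. The difference of two solutions at time $t$ is at most $cr^j$ times their difference at time $t-j$, which gives uniqueness. Finally, $\m Y_t=\mathrm{sign}(\bXi_t)\circ\exp(\m X_t/2)$, taken entrywise, is a fixed measurable function of $(\m W_{t-j},\bXi_{t-j})_{j\ge0}$. It thus inherits stationarity and ergodicity.
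\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sdp}]
Let $\m T(\lambda)=(\m I-\lambda\bPsi)'\m G(\m I-\lambda\bPsi)-\bPi'\m G\bPi$. Comparing coefficients shows that a symmetric matrix $\m C$ satisfies
\[
(\m I,\lambda\m I)\m C(\m I,\lambda\m I)'=\m T(\lambda)-(\lambda-a)(b-\lambda)\m N\qquad\text{for all }\lambda
\]
if and only if it has the form in \eqref{eq:sdp} for some skew-symmetric $\m L$. Hence \eqref{eq:sdp} implies $\m T\succ0$ on $[a,b]$. Conversely, if $\m T\succ0$ on $[a,b]$, apply (R4) to $\m T(\lambda)-\eta(1+\lambda^2)\m I$ for a small $\eta>0$, and add $\eta\m I$ to the resulting $\m C$.
\end{proof}

The lower bounds rest on four lemmas. The first one produces a mixture of spatial patterns whose second moments grow.

\begin{lemma}\label{lem:dual}
Let $0<s<q(\Lambda)$. There are $\lambda_1,\ldots,\lambda_k\in\Lambda$ and $y_1,\ldots,y_k\in\mathbb R^p$ such that
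\begin{equation}\label{eq:dual}
\sum_{a=1}^k\m F(\lambda_a)'y_a'y_a\m F(\lambda_a)\succeq s^2\bSigma,\qquad\bSigma=\sum_{a=1}^ky_a'y_a\ne\m 0,
\end{equation}
and such that $\cV=\mathrm{span}(y_1,\ldots,y_k)$ satisfies $\cV\m F(\lambda)\subset\cV$ for all $\lambda\in\Lambda$.
\end{lemma}

\begin{proof}
Take $s<s_0<q(\Lambda)$. Let $\mathcal C$ be the convex hull of the matrices $\m F(\lambda)'y'y\m F(\lambda)-s_0^2y'y$ with $yy'=1$ and $\lambda\in\Lambda$. This set is compact. Suppose that it is disjoint from the positive semidefinite cone. Strict separation gives $\m P\succeq0$ with $\tr(\m P\m C)<0$ for all $\m C\in\mathcal C$. By compactness, this remains true after adding a small positive multiple of $\m I$ to $\m P$. Then $\m P\succ0$ and $\m F(\lambda)\m P\m F(\lambda)'\prec s_0^2\m P$ on $\Lambda$, which contradicts $s_0<q(\Lambda)$. Hence some finite system $(\lambda_a,y_a)$ satisfies \eqref{eq:dual} with $s_0$ in place of $s$.

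Among all systems that satisfy \eqref{eq:dual} with some constant $s_1>s$ in place of $s$, choose one for which $\dim\cV$ is maximal. Suppose that $y\in\cV$, $\lambda\in\Lambda$ and $y\m F(\lambda)\notin\cV$. For $\eta>0$, add the pairs $(\lambda,\eta y)$ and $(\lambda,z)$, where $z=\eta y\m F(\lambda)/s_1$. The new left side of \eqref{eq:dual} is at least $s_1^2(\bSigma+z'z)$. Since $y\in\cV$, we have $y'y\preceq c\bSigma$ for some $c$, and so
\[
\bSigma+\eta^2y'y+z'z\preceq(1+c\eta^2)(\bSigma+z'z).
\]
The enlarged system thus satisfies \eqref{eq:dual} with the constant $s_1(1+c\eta^2)^{-1/2}$, which exceeds $s$ for small $\eta$. Its span is larger than $\cV$, which is a contradiction.
\end{proof}

Let $\cL(\m X)$ denote the empirical distribution of the rows of $\m X$. Let $d_W$ be the Wasserstein distance, that is, the supremum of the differences of the integrals of 1-Lipschitz functions. Weak convergence together with bounded second moments implies convergence in $d_W$.

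\begin{lemma}\label{lem:waves}
Let Assumption \ref{ass:homogeneous} hold, and let $\lambda_1,\ldots,\lambda_k\in\Lambda$. There are numbers $\delta_n\to0$ and non-random column vectors $\xi_1,\ldots,\xi_k\in\mathbb R^n$, depending on $n$, with the following properties. Each $\xi_a$ lies in the span of the eigenvectors of $\m W^{(n)}$ whose eigenvalues are within $\delta_n$ of $\lambda_a$. Moreover, $\sum_a\xi_a'\xi_a\le3kn$, and $\cL(\xi_1,\ldots,\xi_k)\to N(0,\m I_k)$ in $d_W$.
\end{lemma}

\begin{proof}
Write $\m W=\m W^{(n)}$. Since $|g(\m W)_{ii}|\le\sup_{[-1,1]}|g|$, Assumption \ref{ass:homogeneous} and polynomial approximation give
\[
\frac1n\sum_i\Bigl|g(\m W)_{ii}-\int g\,d\mu\Bigr|\to0
\]
for every continuous $g$. By approximation from above and below, this extends to the indicator of an open interval $I\ni\lambda_a$ whose endpoints are not atoms of $\mu$. Here $\mu(I)>0$. Let $\m J_a$ be the spectral projection for $I$, let $n_a=\tr\m J_a$, and let $\m K_a=(n/n_a)\m J_a$. Then $n_a/n\to\mu(I)$, and hence
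\begin{equation}\label{eq:cov}
\frac1n\sum_i|(\m K_a)_{ii}-1|\to0,\qquad\frac1{n^2}\sum_{i,j}(\m K_a)_{ij}^2=\frac1{n_a}\to0 .
\end{equation}
By a diagonal argument, \eqref{eq:cov} remains true if $I$ shrinks to $\lambda_a$ sufficiently slowly with $n$.

Draw independent vectors $\xi_a\sim N(0,\m K_a)$. Each lies in the range of $\m J_a$. Let $\varphi_n$ be the characteristic function of $\cL(\xi_1,\ldots,\xi_k)$, and let $\varphi$ be that of $N(0,\m I_k)$. By \eqref{eq:cov}, for every $u\in\mathbb R^k$,
\begin{align*}
E\varphi_n(u)&=\frac1n\sum_i\exp\Bigl(-\frac12\sum_au_a^2(\m K_a)_{ii}\Bigr)\to\varphi(u),\\
E|\varphi_n(u)|^2&=\frac1{n^2}\sum_{i,j}\exp\Bigl(-\frac12\sum_au_a^2\bigl[(\m K_a)_{ii}+(\m K_a)_{jj}-2(\m K_a)_{ij}\bigr]\Bigr)\to\varphi(u)^2 .
\end{align*}
By dominated convergence, $\Delta_n=\int|\varphi_n(u)-\varphi(u)|^2\varphi(u)\,du$ satisfies $E\Delta_n\to0$. Also, $E\sum_a\xi_a'\xi_a=kn$. By Markov's inequality, some realisation has both $\Delta_n\le3E\Delta_n$ and $\sum_a\xi_a'\xi_a\le3kn$. Fix one for each $n$. The resulting empirical distributions have bounded second moments, and every weak limit point has the characteristic function $\varphi$. They therefore converge in $d_W$.
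\end{proof}

Centred normal distributions with ordered covariance matrices are ordered with respect to convex functions. The next lemma shows how close two finite configurations must be to such distributions in order to inherit this ordering. Let $\zeta$ be a scalar standard normal variable.

\begin{lemma}\label{lem:order}
Let $\cV\ne\{0\}$ be a subspace of $\mathbb R^p$ with a Euclidean norm $|\cdot|$, and let $\gamma$ be the standard normal distribution on $\cV$. Let $\gamma^*$ be the convolution of $\gamma$ with a centred normal distribution on $\cV$. Suppose that $\m X$ and $\m Z$ have $n$ rows in $\cV$ and zero column sums, and that $|x_i|\le K$ for all $i$. If $0<\theta<1$ and
\[
d_W(\cL(\m X),\gamma)+d_W(\cL(\m Z),\gamma^*)\le(1-\theta)\,E(\zeta-\theta K)_+ ,
\]
then $\theta\m X=\m D\m Z$ for some doubly stochastic matrix $\m D$.
\end{lemma}

\begin{proof}
Denote the two distances by $d_1$ and $d_2$. By (R2), we must show that $\sum_if(\theta x_i)\le\sum_if(z_i)$ for each convex $f:\cV\to\mathbb R$. Affine functions give equality, because the column sums vanish. We may therefore assume that $f\ge0=f(0)$.

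Choose a supporting affine function of $f$ at each point $\theta x_i$. Let $g$ be the maximum of these functions and zero. Then $g$ is convex, $0\le g\le f$, $g(0)=0$, and $g(\theta x_i)=f(\theta x_i)$. Let the longest of the $n$ gradients be $Le$, where $|e|=1$, and let it belong to the point $\theta x_j$. The function $g$ is $L$-Lipschitz, and
\[
g(x)\ge f(\theta x_j)+L\langle e,x-\theta x_j\rangle\ge L(\langle e,x\rangle-\theta K).
\]
As $g\ge0$, it follows that $\int g\,d\gamma\ge L\,E(\zeta-\theta K)_+$.

Convexity gives $g(\theta x)\le\theta g(x)$, and Jensen's inequality gives $\int g\,d\gamma^*\ge\int g\,d\gamma$. Therefore,
\begin{align*}
\frac1n\sum_if(\theta x_i)&\le\frac\theta n\sum_ig(x_i)\le\theta\int g\,d\gamma+Ld_1,\\
\frac1n\sum_if(z_i)&\ge\frac1n\sum_ig(z_i)\ge\int g\,d\gamma-Ld_2 .
\end{align*}
The second average exceeds the first by at least $L\{(1-\theta)E(\zeta-\theta K)_+-d_1-d_2\}\ge0$.
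\end{proof}

We now combine the three lemmas. Let $\chi(\lambda)=\det(\m I-\lambda\bPsi)$. The polynomial $h$ and the sets $\cN_n$ below are needed only for Theorem \ref{th:local}.

\begin{lemma}\label{lem:key}
Let Assumption \ref{ass:homogeneous} hold, and let $0<r<q(\Lambda)$. There is a real polynomial $h$, divisible by $\chi$, with the following property. Let $\cN_n$ be any sets of $o(n)$ places. For all large $n$, there are an $n\times p$ matrix $\m V$, whose rows in $\cN_n$ vanish, and a doubly stochastic matrix $\m D$ such that
\[
\m X=h(\m W^{(n)})\m V\ne\m 0\qquad\text{and}\qquad r\m X=\m D\,\cM\m X .
\]
\end{lemma}

\begin{proof}
Write $\m W=\m W^{(n)}$. Choose $r<s<q(\Lambda)$, put $\theta=r/s$, and take $(\lambda_a,y_a)$, $\bSigma$ and $\cV$ from Lemma \ref{lem:dual}.

\emph{Step 1: the subspace and the norms.} The space $\cV$ is invariant under $\m F(\lambda)$ for every eigenvalue $\lambda$ of $\m W$. This is clear if all eigenvalues lie in $\Lambda$. Otherwise, $\Lambda$ is infinite. For $y\in\cV$ and $z\perp\cV$, the rational function $y\m F(\lambda)z'$ then vanishes on an infinite set, and hence identically. By \eqref{eq:spectral}, $\cM$ preserves the class of matrices with rows in $\cV$.

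Equip $\mathbb R^p$ with a Euclidean norm $|\cdot|$ for which $\gamma=N(0,\bSigma)$ is standard normal on $\cV$. Put $\|\m X\|_{\av}=n^{-1}\sum_i|x_i|$ and $\|\m X\|_{\max}=\max_i|x_i|$. Since $\m W$ is doubly stochastic, multiplication by $\m W$ increases neither norm. The series in \eqref{eq:spectral} therefore gives a constant $C$, independent of $n$, with
\begin{equation}\label{eq:l1}
\|\cM\m X\|_{\av}\le C\|\m X\|_{\av}.
\end{equation}
Note also that $d_W(\cL(\m X),\cL(\tilde{\m X}))\le\|\m X-\tilde{\m X}\|_{\av}$.

\emph{Step 2: the constants.} Let $\tau(K)=\int_{|x|>K}|x|\,d\gamma(x)$. As $K\to\infty$,
\[
\ln\tau(K)\sim-K^2/2,\qquad\ln E(\zeta-\theta(K+1))_+\sim-\theta^2K^2/2 .
\]
Because $\theta<1$, we can fix $K>0$ such that
\begin{equation}\label{eq:K}
3(1+C/s)\,\tau(K)\le(1-\theta)\,E(\zeta-\theta(K+1))_+ .
\end{equation}
Let $\eta=\min\{\tau(K),1/2\}/(K+1)$. Since $\rho(\bPsi)<1$, the Taylor coefficients of $1/\chi$ at zero are absolutely summable. Let $h$ be the product of $\chi$ and a partial sum of this Taylor series. If the partial sum is long enough, the absolute values of the coefficients of $h-1$ add up to at most $\eta$. Then $\|h(\m W)\m V-\m V\|_{\max}\le\eta\|\m V\|_{\max}$ for every $\m V$.

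\emph{Step 3: a Gaussian configuration.} Take $\xi_a$ from Lemma \ref{lem:waves}, and put $\m X^0=\sum_a\xi_ay_a$. Then $\cL(\m X^0)\to\gamma$ in $d_W$. By \eqref{eq:spectral} and the continuity of $\m F$,
\[
\Bigl\|\cM\m X^0-\sum_a\xi_ay_a\m F(\lambda_a)\Bigr\|_F=o(\sqrt n).
\]
Hence $\cL(s^{-1}\cM\m X^0)$ converges in $d_W$ to the centred normal distribution $\gamma^*$ with covariance matrix $s^{-2}\sum_a\m F(\lambda_a)'y_a'y_a\m F(\lambda_a)$. By Lemma \ref{lem:dual}, $\gamma^*$ is the convolution of $\gamma$ with a centred normal distribution on $\cV$.

\emph{Step 4: truncation.} In $\m X^0$, replace by zero all rows of length greater than $K$ and all rows in $\cN_n$. This changes the matrix by $\tau(K)+o(1)$ in the norm $\|\cdot\|_{\av}$. The mean of the resulting rows tends to $\int_{|x|\le K}x\,d\gamma=0$. By subtracting a common vector in $\cV$ of length $o(1)$ from the rows outside $\cN_n$, we obtain a matrix $\m V$ with zero column sums and
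\[
\|\m V\|_{\max}\le K+o(1),\qquad\|\m V-\m X^0\|_{\av}\le\tau(K)+o(1).
\]
Put $\m X=h(\m W)\m V$ and $\m Z=\cM\m X$. Both have rows in $\cV$. Both have zero column sums, because $\m 1'\m W=\m 1'$. By Step 2, for large $n$,
\[
\|\m X\|_{\max}\le K+1,\qquad\|\m X-\m X^0\|_{\av}\le2\tau(K)+o(1).
\]
Together with \eqref{eq:l1} and Step 3, this gives, for large $n$,
\begin{equation}\label{eq:close}
d_W(\cL(\m X),\gamma)+d_W(\cL(\m Z/s),\gamma^*)\le3(1+C/s)\,\tau(K).
\end{equation}
By \eqref{eq:K}, Lemma \ref{lem:order} applies to $\m X$ and $\m Z/s$ with the bound $K+1$. It yields $\theta\m X=\m D\m Z/s$, that is, $r\m X=\m D\m Z$. Finally, $\m X=\m 0$ would imply $d_W(\cL(\m X),\gamma)\ge E|\zeta|$, which contradicts \eqref{eq:K} and \eqref{eq:close}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Taking no moves shows that $\varrho(\m W^{(n)})\ge\rho(\m F(1))$. Now let $0<r<q(\Lambda)$, and apply Lemma \ref{lem:key} with empty $\cN_n$. The matrix $\m Z=\cM\m X$ is non-zero and satisfies $\cM(\m D\m Z)=r\m Z$. Thus, $r$ is an eigenvalue of $\m M\bar{\m D}$. By (R1), there are i.i.d.\ random permutation matrices $\m R_t$ with $E\m R_t=\m D$. By \eqref{eq:product}, Jensen's inequality and independence,
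\begin{equation}\label{eq:mean}
E\|\m M(\m W_t)\cdots\m M(\m W_1)\|\ge\bigl\|E[(\m M\bar{\m R}_t)\cdots(\m M\bar{\m R}_1)]\bigr\|=\|(\m M\bar{\m D})^t\|\ge r^t .
\end{equation}
A maximum is at least as large as a mean, so $\varrho(\m W^{(n)})\ge r$ for all large $n$. This proves the lower bound.

For the upper bound, let $r>q^*(\Lambda)$. By the continuity of $\m F$, some compact neighbourhood $\Lambda_1$ of $\Lambda$ in $[-1,1]$ still satisfies $q^*(\Lambda_1)<r$. For large $n$, it contains the non-trivial eigenvalues of $\m W^{(n)}$, and hence those of every $\m Q'\m W^{(n)}\m Q$. Proposition \ref{prop:sufficient} gives $\varrho(\m W^{(n)})\le r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:local}]
Let $\m W^{(n)}$ be the weight matrix of the torus of side $m$, whose $n=m^\nu$ places we identify with $\cB$. Take $h$ from Lemma \ref{lem:key}. Since $\chi$ divides $h$, the function $h(\lambda)\m F(\lambda)=\sum_{j=0}^u\m C_j\lambda^j$ is a matrix polynomial, where we may take $u=\deg h+p$. Apply the lemma with $\cN_n=\cB\setminus\cB_{(u+1)\ell}$, which has $o(n)$ elements, and fix a sufficiently large $m$. By \eqref{eq:spectral},
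\[
\m X=h(\m W^{(n)})\m V,\qquad\m Z=\cM\m X=\sum_{j=0}^u(\m W^{(n)})^j\m V\m C_j .
\]
Each multiplication by $\m W^{(n)}$ extends the set of non-zero rows by at most $\ell$ in each direction. Hence $\m X$ and $\m Z$ vanish outside $\cB_\ell$.

Let $\m W$ contain the patch $\cB$. Extend $\m X$ and $\m Z$ by zero rows, and extend $\m D$ by the identity outside $\cB$. The product $\m W\m Z$ involves only the columns of $\m W$ in $\cB_\ell$. These are the columns of the torus, extended by zeros. The equations $\m Z=\m W\m Z\bPsi+\m X\bPi$ and $r\m X=\m D\m Z$ therefore hold on the whole network. Thus, $r$ is an eigenvalue of $\m M(\m W)\bar{\m D}$. By (R1), $\m D$ is a mixture of permutations of $\cB$, so \eqref{eq:mean} gives $\varrho_{\cB}(\m W)\ge r$.

For the converse, let $\boldsymbol\Delta$ be the diagonal matrix of the numbers of neighbours. It commutes with all permutations of $\cB$. Hence each $\boldsymbol\Delta^{1/2}\m W_t\boldsymbol\Delta^{-1/2}$ is symmetric with eigenvalues in $[-1,1]$. This fixed similarity does not change the growth rate. For each $r>q([-1,1])$, inequality \eqref{eq:lyapunov} with $\Lambda=[-1,1]$ applies to all $\m X$, which proves the claim.
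\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:explosion}]
Apply the preceding constructions with some $r_1\in(r,q(\Lambda))$ in place of $r$. Note that a patch contains patches of all smaller sides.

(a) By (R3), there are admissible moves with $\rho((\m M\bar{\m R}_k)\cdots(\m M\bar{\m R}_1))>r^k$. Repeat them periodically. Let $T$ be $k$ times the order of the permutation $\m R_k\cdots\m R_1$. Then $\m Q_T=\m I$, and $(\m W_t)$ has period $T$. By \eqref{eq:product}, $\bPhi=\m M(\m W_T)\cdots\m M(\m W_1)$ has an eigenvalue $\alpha$ with $|\alpha|>r^T$. Let $\phi$ be a corresponding left eigenvector. We have
\[
\vc(\m X_{jT})=\bPhi\vc(\m X_{(j-1)T})+v_j,
\]
where the $v_j$ are i.i.d.\ and integrable. They have a density, because $v_j$ contains the independent summand $\m S(\m W_{jT})^{-1}\vc(\m U_{jT})$. Consequently,
\[
\alpha^{-j}\phi\vc(\m X_{jT})\to\phi\vc(\m X_0)+\sum_{i\ge1}\alpha^{-i}\phi v_i\qquad\text{almost surely}.
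\]
The variable $\phi v_1$ has no atoms and is independent of the other terms, so the limit is almost surely non-zero. This proves the claim along the multiples of $T$. For $(j-1)T<t<jT$, equation \eqref{eq:model} gives
\[
\|\m X_{jT}\|_F\le c\Bigl(\|\m X_t\|_F+1+\sum_{i=t+1}^{jT}\|\m U_i\|_F\Bigr)
\]
with a constant $c$. Since $\|\m U_i\|_F=o(i)$ almost surely and $r>1$, the claim follows for all $t$.

(b) Use the moves from \eqref{eq:mean}. Conditionally on them, $\vc(\m X_t)$ is the sum of $\m C_t\vc(\m U_1)$ and an independent term, where $\m C_t=\m M(\m W_t)\cdots\m M(\m W_2)\m S(\m W_1)^{-1}$. Moreover, $\m C_t(\bPi'\otimes\m I)=\m M(\m W_t)\cdots\m M(\m W_1)$. Therefore,
\[
E\|\m X_t\|_F^2\ge\sigma_u^2E\|\m C_t\|^2\ge\sigma_u^2\|\bPi\|^{-2}\bigl(E\|\m M(\m W_t)\cdots\m M(\m W_1)\|\bigr)^2\ge\sigma_u^2\|\bPi\|^{-2}r^{2t}.\qedhere
\]
\end{proof}

\end{document}
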